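# A short proof of the constant step size bound for private Huber functional SGD, and the limits of its validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Zhang, Li, Xie and Tang (2025, Theorem 2) state a finite-sample error bound for PH-FSGD, a locally private kernel regression algorithm based on the Huber loss. We give a short proof that covers all their step sizes and smoothness exponents. It uses one curvature inequality, a coupling of two trajectories and a moment estimate. The published hypotheses need repair. One of them forces the function space to be zero, and we replace it by conditional symmetry of the residual. Without some such condition the bound is false. Another, as used in the published proof, forces the kernel to have finite rank. We prove the bound for every kernel of finite rank and show that it fails for every kernel of infinite rank. For the latter we prove a weaker substitute.

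## 1 Introduction

Stochastic gradient descent (SGD) in a reproducing kernel Hilbert space (RKHS) fits a regression function in one pass through the data. For the squared loss, Dieuleveut and Bach [2016] showed that averaging the iterates gives optimal nonparametric rates. Gu et al. [2025] use the Huber loss instead and privatize each update with the Gaussian process mechanism of Hall et al. [2013]. Their main theorem asserts that the least-squares bound persists with a larger noise variance. The proof adapts the least-squares analysis: it expands the error into infinitely many auxiliary recursions, estimates products of random operators, and treats several smoothness ranges separately.

Another line of work views constant step size SGD as a Markov chain. Dieuleveut et al. [2020] treat smooth strongly convex objectives and show that the average generally has a bias proportional to the step size. The closest work to our argument is Zhang et al. [2025]. They handle Huber-type objectives in finite dimension by combining a piecewise Lyapunov function with the drift and contraction theory of Qin and Hobert [2022]. Zhang et al. [2026] treat flatter minima with a weighted metric. Coupling two trajectories and weighting their distance by a Lyapunov function are ideas from this literature; see also Hairer et al. [2011]. The use of symmetry to remove the bias of a clipped score goes back to Huber [1964]. This suggests a question:

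*For which models is the bound of Gu et al. true, and how little is needed to prove it?*

Our results are as follows, and Table 1 compares the two proofs.

- **A short proof.** Three elementary lemmas give a bound that implies the published one. The argument needs no invariant measure, ergodic theorem or result from the papers above.
- **The exact class of kernels.** For symmetric residuals, the published bound holds if and only if the kernel has finite rank. The infinite-dimensional statement intended by Gu et al. is therefore false, and we do not claim to prove it.
- **A substitute for infinite rank.** A separate short argument gives a slower rate, in a truncated loss, under polynomial eigenvalue decay.

Table 1: The two proofs.

| | Gu et al. [2025] | This paper |
|---|---|---|
| Method | infinite expansion, operator products | telescoping scalar inequalities |
| Lemmas | 7 | 3 |
| Step size | $\gamma B^2<c$, where $c\le1$ | $\gamma B^2\le1$ |
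| Kernel condition used | $I\preccurlyeq\Sigma$, which forces finite rank | finite rank |
| Bounded iterates | used | not used |
| Finite noise variance | used | not used |
| Centering of the gradient noise | used without a hypothesis | follows from assumed symmetry |

## 2 Problem formulation

Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)$, where $Y=f^\star(X)+e$, the function $f^\star$ is bounded, $\mathbb Ee=0$ and $\mathrm{Var}(e)=\sigma^2>0$. Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with kernel $K$, and put $K_x=K(x,\cdot)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and use the subscript $2$ for those of $L^2(P_X)$. The target $f_{\mathcal H}$ minimizes $\mathbb E(Y-f(X))^2$ over the closure $\overline{\mathcal H}$ of $\mathcal H$ in $L^2(P_X)$.

**Assumption 1.** *$P_X$ has full support.*

**Assumption 2.** *$K$ is continuous and $K(x,x)\le B^2$ for all $x$.*

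Thus $|f(x)|\le B\|f\|$ for $f\in\mathcal H$. The operator $\Sigma=\mathbb E(K_X\otimes K_X)$ satisfies $\langle f,\Sigma f\rangle=\|f\|_2^2$, is injective, and has trace at most $B^2$. Let $(h_i)$ be an orthonormal eigenbasis of $\mathcal H$, with eigenvalues $\nu_1\ge\nu_2\ge\dots>0$. The functions $\phi_i=h_i/\sqrt{\nu_i}$ form an $L^2(P_X)$-orthonormal basis of $\overline{\mathcal H}$. We write
$$\|\Sigma^{-r}f\|_2^2=\sum_i\nu_i^{-2r}\langle f,\phi_i\rangle_2^2 .$$
The rank of $K$ is $\dim\mathcal H$.

The Huber loss $L_\tau$ is defined by $L_\tau(0)=0$ and $L_\tau'=\psi$, where $\psi(t)=\max\{-\tau,\min\{t,\tau\}\}$. The function $\psi$ is odd, nondecreasing, 1-Lipschitz and bounded by $\tau$.

## 3 Methodology

### 3.1 The recursion

Given a privacy budget $(\varepsilon,\delta)$, put $v=8\tau^2B^2\log(2/\delta)/\varepsilon^2>0$. PH-FSGD with step size $\gamma$ starts from $\hat f_0=0$ and computes
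$$
\hat f_k=\hat f_{k-1}+\gamma\,\psi\big(Y_k-\hat f_{k-1}(X_k)\big)K_{X_k}+\gamma\xi_k,\qquad \bar f_n=\frac1n\sum_{k=1}^n\hat f_k. \tag{1}
$$
The step size may depend on the horizon $n$ but not on $k$. The $\xi_k$ are independent centered Gaussian processes with covariance function $vK$, independent of the data. Since $K(x,y)=\sum_ih_i(x)h_i(y)$, we may write
$$
\xi_k=\sqrt v\sum_i z_{k,i}h_i,\qquad z_{k,i}\ \text{independent }N(0,1). \tag{2}
$$
Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ steps.

### 3.2 Idea of the proof

The error $\eta_k=\hat f_k-f_{\mathcal H}$ is a Markov chain. If the residual is symmetric, a copy of this chain started at $0$ has mean zero at all times. The conditional mean of a future error is therefore bounded by its expected distance from such a copy, driven by the same data and noise. These distances have sum of order $1/\gamma$, while $\sum_{k\le n}\mathbb E\|\eta_k\|^2$ is of order $1/\gamma+n\gamma$. Multiplying the two estimates and dividing by $n^2$ gives the rate $(\gamma n)^{-2}+n^{-1}$.

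## 4 Theoretical properties

### 4.1 The published bound and its assumptions

Theorem 2 of Gu et al. [2025] asserts that, for $\gamma B^2<c$,
$$
\mathbb E\|\bar f_n-f_{\mathcal H}\|_2^2= O\Big((\sigma^2+v)\big(\gamma^{1/\alpha}n^{-1+1/\alpha}+n^{-1}\big)+(1+q)\,\gamma^{-2r}n^{-2\min\{r,1\}}\|\Sigma^{-r}f_{\mathcal H}\|_2^2\Big). \tag{3}
$$
Here $c\in(0,1]$ is a curvature constant and the implied constant is independent of $n$. The factor $q$ is $0$ for $r\le1/2$ and $(\gamma^{1+\alpha}n)^{(2r-1)/\alpha}$ otherwise. Besides Assumptions 1–2, their hypotheses are the following, in their numbering.

- (G3) $K\preccurlyeq\Sigma$.
- (G4) For some $M$, every $f\in\mathcal H$ has $\|f\|\le M$.
- (G5) The noise $e$ is uncorrelated with $X$ and has density at least $\kappa>0$ on an interval $(-m,m)$.
- (G6) $\nu_i\le C_0i^{-\alpha}$ for some $\alpha>1$.
- (G7) $\|\Sigma^{-r}f_{\mathcal H}\|_2<\infty$ for some $r\ge0$.

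Condition (G4) says that a vector space is bounded, so it forces $\mathcal H=\{0\}$. The printed theorem is then true but empty. The published proof uses (G4) to bound the iterates. Even that fails when $K\ne0$, because $\hat f_1$ contains the Gaussian term $\gamma\xi_1$. We therefore discard (G4).

Condition (G3) enters the proof of their Lemma 3 as the inequality $\mathbb E(\xi_k\otimes\xi_k)\preccurlyeq v\Sigma$ on $\mathcal H$. By (2), the left side is $vI$. So (G3), as used, says $I\preccurlyeq\Sigma$, which gives $\dim\mathcal H\le\operatorname{tr}\Sigma\le B^2$. If $K$ in (G3) is instead read as the integral operator, then $K=\Sigma$ and the condition always holds. Proposition 1 shows that (3) is false under that reading once (G4) is discarded.

We use the following two conditions. Write $u=Y-f_{\mathcal H}(X)$ for the residual.

**Assumption 3.** *$d=\dim\mathcal H$ is finite.*

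**Assumption 4.** *There is $p>0$ such that, for $P_X$-almost every $x$ with $K(x,x)>0$, the law of $u$ given $X=x$ is symmetric about $0$ and gives mass at least $p$ to $[-\tau/4,\tau/4]$.*

Assumption 3 is weaker than (G3) as used. Both assumptions hold trivially under (G4), so our result formally contains the printed theorem. The case of substance is $f^\star\in\mathcal H$ with $e$ symmetric and independent of $X$. There (G5) gives Assumption 4 with $p=2\kappa\min\{m,\tau/4\}$.

### 4.2 The main bound

For $d\ge1$, put
$$
b=\tau^2B^2+vd,\qquad \rho=\frac{\tau}{4B},\qquad a=p\,\nu_d\min\{1,2\rho\},\qquad\theta=\frac{a\rho^2}{1+\rho}.
$$

**Theorem 1** (Constant step size). *Under Assumptions 1–4 there is a constant $C$ such that, for all $n\ge1$ and $0<\gamma\le B^{-2}$,*
$$
\mathbb E\|\bar f_n-f_{\mathcal H}\|^2\le C\Big(\frac bn+\|f_{\mathcal H}\|^2\min\{1,(\gamma n)^{-2}\}\Big). \tag{4}
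$$
*In the range $\gamma b\le\theta$, the constant depends only on $B,\tau,p,\nu_d$ and $\|f_{\mathcal H}\|$. In particular, it is then independent of the privacy budget.*

**Corollary 1** (The published bound). *Under Assumptions 1–4, the bound (3) holds for every $\alpha>1$ and $r\ge0$, uniformly in $n\ge1$ and $0<\gamma\le B^{-2}$.*

The proof of Theorem 1 uses no moment of $u$. It also applies to Cauchy noise, provided $f_{\mathcal H}\in\mathcal H$ is defined as the conditional center of symmetry.

### 4.3 Why the assumptions are needed

Finite rank is necessary, whatever the distribution of the response.

**Proposition 1.** *Under Assumptions 1–2, for all $n\ge1$ and $\gamma>0$,*
$$
\mathbb E\|\bar f_n-f_{\mathcal H}\|_2^2\ge\frac{\gamma^2vn}{12}\sum_{i:\ \nu_i\le v/(12\tau^2n)}\nu_i . \tag{5}
$$
*If $\dim\mathcal H=\infty$ and $\gamma$ is fixed, then*
$$\limsup_{n\to\infty}\mathbb E\|\bar f_n-f_{\mathcal H}\|_2^2\ge\frac{\gamma^2v^2}{144\tau^2}.$$

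For fixed $\gamma$, the right side of (3) tends to zero when $0<r\le1$, and for every $r$ when $f_{\mathcal H}=0$. So (3) fails for every kernel of infinite rank, including the Gaussian kernel on an interval, even with $f^\star=0$ and normal noise.

Tuning the step size as Gu et al. recommend does not rescue the bound. Suppose $\nu_i\asymp i^{-2}$ and $r=1/2$. Their Corollary 1 takes $\gamma\asymp n^{-1/3}$ and claims error $O(n^{-2/3})$, whereas (5) gives a lower bound of order $n^{-1/6}$. This is in line with the known loss in nonparametric rates under local privacy [Duchi et al., 2018].

Nor can (G4) be discarded with nothing in its place.

**Proposition 2.** *Let $K\equiv1$, $\tau=1$ and $\gamma=n^{-1/2}$. Let $\mathcal X=\{0,1\}$ with $\mathbb P(X=1)=1/4$, and let $e$ be independent of $X$. Consider either model:*

*(i) $f^\star=0$, and $e+1$ is standard exponential;*

*(ii) $f^\star(0)=-2$, $f^\star(1)=6$, and $e$ is uniform on $(-1,1)$.*

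*Then $f_{\mathcal H}=0$, $\Sigma=I$, and all the published hypotheses except (G4) hold. Nevertheless $\liminf_n\mathbb E\|\bar f_n-f_{\mathcal H}\|_2^2>0$, so (3) fails.*

Thus either skewed noise or misspecification can invalidate the bound.

### 4.4 Kernels of infinite rank

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold, together with (G6) and with (G7) for some $0\le r\le1/2$. Let $X$ be independent of $\bar f_n$. For all $n\ge1$ and $\gamma>0$,*
$$
\mathbb E\min\big\{1,(\bar f_n(X)-f_{\mathcal H}(X))^2\big\}\le C\Big(\gamma\tau^2B^2+v\gamma(\gamma n)^{1/\alpha}+(\gamma n)^{-2r}\|\Sigma^{-r}f_{\mathcal H}\|_2^2\Big),
$$
*where $C$ depends only on $p,\tau,C_0$ and $\alpha$.*

The privacy term is $\gamma n$ times the leading privacy term in (3). Taking $\gamma n=n^{\alpha/(2r\alpha+\alpha+1)}$ gives the rate $n^{-2r\alpha/(2r\alpha+\alpha+1)}$.

# Appendix

## A Limitations

Proposition 2 shows that some condition on the residual is needed, but we do not claim that symmetry is the weakest one. Proposition 1 requires $v>0$ and says nothing about the non-private algorithm with a kernel of infinite rank. Theorem 2 uses a truncated loss, and we do not claim that its rate is optimal. Decreasing step sizes are not treated.

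## B Technical proofs

### B.1 Proof of Theorem 1

If $d=0$, both sides of (4) vanish, so assume $d\ge1$. Then $f_{\mathcal H}\in\mathcal H$, and $\xi_k\sim N(0,vI)$ on $\mathcal H$ by (2). For a generic sample $(X,u,\xi)$, define
$$
Z(g)=\psi\big(u-g(X)\big)K_X+\xi,\qquad F(g)=g+\gamma Z(g).
$$
Let $F_k$ be this map built from the $k$-th sample. Then (1) reads $\eta_k=F_k(\eta_{k-1})$, with $\eta_0=-f_{\mathcal H}$.

Since $\psi$ is odd, $\xi$ is symmetric, and $K_x=0$ whenever $K(x,x)=0$, Assumption 4 gives
$$
Z(-g)\overset{\text{law}}{=}-Z(g). \tag{6}
$$
In particular $\mathbb EZ(0)=0$. From $\|\psi(\cdot)K_X\|\le\tau B$ and $\mathbb E\|\xi\|^4=v^2d(d+2)$, we also have
$$
\mathbb E\|Z(g)\|^2\le b,\qquad\mathbb E\|Z(g)\|^4\le8(\tau^4B^4+3v^2d^2)\le24b^2. \tag{7}
$$
Put $G(t)=t^2/(1+t)$ for $t\ge0$. This function is strictly increasing, $G(t)\ge t-1$, and $\theta=aG(\rho)$.

**Lemma 1** (One step). *For $g,h\in\mathcal H$, let $D=-\langle g-h,Z(g)-Z(h)\rangle$. Then:*

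*(i) $D\ge0$ and $\|F(g)-F(h)\|^2\le\|g-h\|^2-\gamma D$;*

*(ii) if $\|h\|\le\rho$, then $\mathbb ED\ge aG(\|g-h\|)$;*

*(iii) $\mathbb E\|F(g)\|^2\le\|g\|^2-2a\gamma G(\|g\|)+\gamma^2b$.*

*Proof.* Put $t=g(X)-h(X)$ and $w=\psi(u-h(X))-\psi(u-h(X)-t)$. Then $Z(g)-Z(h)=-wK_X$ and $D=tw$. Since $\psi$ is nondecreasing and 1-Lipschitz, $D\ge w^2$. Hence
$$\|F(g)-F(h)\|^2\le\|g-h\|^2-2\gamma D+\gamma^2B^2D,$$
and (i) follows from $\gamma B^2\le1$.

For (ii), let $s=\|g-h\|>0$, so that $|t|\le Bs$. On the event $|u|\le\tau/4$ we have $|u-h(X)|\le\tau/2$, and therefore
$$
D\ge|t|\min\{|t|,\tau/2\}\ge t^2\min\{1,2\rho/s\}\ge\frac{t^2\min\{1,2\rho\}}{1+s}.
$$
Given $X$, this event has probability at least $p$ whenever $t\ne0$. Since $\mathbb Et^2\ge\nu_ds^2$, part (ii) follows.

Taking $h=0$ in (ii) and using $\mathbb EZ(0)=0$ gives $\mathbb E\langle g,Z(g)\rangle\le-aG(\|g\|)$. Expanding $\|F(g)\|^2$ and applying (7) proves (iii). ∎

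Write $\eta_j^h=F_j\circ\dots\circ F_1(h)$ for the chain started at $h$.

**Lemma 2** (Coupling). *There is a constant $A$, independent of $\gamma$ and $h$, such that*
$$
\sum_{j\ge0}\mathbb E\|\eta_j^h-\eta_j^0\|\le\frac A\gamma\,\|h\|(1+\|h\|).
$$
*If $\gamma b\le\theta$, one may take $A=4/a$.*

*Proof.* Put $s_j=\|\eta_j^h-\eta_j^0\|$ and $t_j=\|\eta_j^0\|$. By Lemma 1(i), the sequence $s_j$ is nonincreasing.

*Step 1: the distance contracts when $t_j\le\rho$.* For $s>0$ we have $\sqrt{s^2-\gamma D}\le s-\gamma D/(2s)$. So Lemma 1(i)–(ii) and $s_j\le s_0$ give
$$
\mathbb E[s_j-s_{j+1}\mid\mathcal F_j]\ge\frac{a\gamma\,s_j}{2(1+s_0)}\mathbf 1\{t_j\le\rho\}.
$$
Summing over $j$,
$$
\sum_{j\ge0}\mathbb E\big[s_j\mathbf 1\{t_j\le\rho\}\big]\le S:=\frac{2s_0(1+s_0)}{a\gamma}. \tag{8}
$$

*Step 2: times with large $t_j$ carry at most half of the sum.* By $s_{j+1}\le s_j$ and Lemma 1(iii),
$$
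\mathbb E[s_{j+1}t_{j+1}^2]\le\mathbb E[s_jt_j^2]-2a\gamma\,\mathbb E[s_jG(t_j)]+\gamma^2b\,\mathbb Es_j .
$$
Sum over $j<N$ and use $t_0=0$ to get
$$\sum_{j<N}\mathbb E[s_jG(t_j)]\le\frac{\gamma b}{2a}\sum_{j<N}\mathbb Es_j.$$
Let $E_j=\{G(t_j)\le\gamma b/a\}$. By Markov's inequality, the complements of the $E_j$ contribute at most half of $\sum_{j<N}\mathbb Es_j$. Letting $N\to\infty$,
$$
\sum_{j\ge0}\mathbb Es_j\le2\sum_{j\ge0}\mathbb E[s_j\mathbf 1_{E_j}]. \tag{9}
$$
If $\gamma b\le\theta$, then $E_j\subset\{t_j\le\rho\}$, and (8)–(9) prove the lemma with $A=4/a$.

*Step 3: the remaining step sizes $\theta/b<\gamma\le B^{-2}$.* Condition on $\mathcal F_j$ and $(X_{j+1},Y_{j+1})$. This determines $s_{j+1}$, because $\xi_{j+1}$ cancels in the difference. The conditional law of $\eta^0_{j+1}$ is $N(\mu,\gamma^2vI)$, where on $E_j$
$$\|\mu\|\le t_j+\gamma\tau B\le1+\frac{b}{aB^2}+\frac\tau B .$$
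So $(\mu,\gamma)$ lies in a fixed compact set with $\gamma>0$. The Gaussian measure of the ball $\{\|\cdot\|\le\rho\}$ is continuous and positive on this set, hence at least some $p_0>0$. Therefore
$$
p_0\,\mathbb E[s_{j+1}\mathbf 1_{E_j}]\le\mathbb E\big[s_{j+1}\mathbf 1\{t_{j+1}\le\rho\}\big].
$$
Since $\sum_j(s_j-s_{j+1})\le s_0$, (8) and (9) give $\sum_j\mathbb Es_j\le2s_0+2S/p_0$. Thus $A=2/B^2+4/(ap_0)$ works for all step sizes. ∎

**Lemma 3** (Moments). *Put $x_k=\|\eta_k\|$ and $L=2+48\gamma^2b+10^3(\gamma b/a)^2$. Then*
$$
\sum_{k=0}^n\mathbb E\big[x_k^2(1+x_k)\big]\le\frac{x_0^2(2+x_0^2)+(n+1)\gamma^2bL}{a\gamma}.
$$

*Proof.* Let $U(g)=(1+\|g\|^2)^2$. Fix $g$, and put $x=\|g\|$ and
$$W=\|F(g)\|^2-x^2=2\gamma\langle g,Z(g)\rangle+\gamma^2\|Z(g)\|^2.$$
Lemma 1(iii) gives $\mathbb EW\le-2a\gamma G(x)+\gamma^2b$, and (7) gives $\mathbb EW^2\le8\gamma^2bx^2+48\gamma^4b^2$. Using $2(1+x^2)\ge(1+x)^2$,
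$$
\begin{aligned}
\mathbb EU(F(g))-U(g)&=2(1+x^2)\,\mathbb EW+\mathbb EW^2\\
&\le-2a\gamma x^2(1+x)+10\gamma^2bx^2+2\gamma^2b+48\gamma^4b^2\\
&\le-a\gamma x^2(1+x)+\gamma^2bL .
\end{aligned}
$$
The last line uses $10\gamma bx^2\le ax^3+(10\gamma b)^3/a^2$, which follows by comparing $x$ with $10\gamma b/a$. Apply this at $g=\eta_k$, sum over $0\le k\le n$, and use $U\ge1$. ∎

*Proof of Theorem 1.* Let $m_j(h)=\mathbb E\eta_j^h$. By (6) and induction, $\eta_j^0$ has a symmetric law, so $m_j(0)=0$. Lemma 2 therefore gives
$$\sum_{j\ge0}\|m_j(h)\|\le\frac A\gamma\|h\|(1+\|h\|).$$
By the Markov property, $\mathbb E[\eta_{k+j}\mid\mathcal F_k]=m_j(\eta_k)$. Hence
$$
\mathbb E\Big\|\sum_{k=1}^n\eta_k\Big\|^2\le2\sum_{k=1}^n\sum_{j=0}^{n-k}\mathbb E\langle\eta_k,m_j(\eta_k)\rangle\le\frac{2A}\gamma\sum_{k=1}^n\mathbb E\big[x_k^2(1+x_k)\big].
$$
Divide by $n^2$ and apply Lemma 3, with $x_0=\|f_{\mathcal H}\|$:
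$$
\mathbb E\|\bar f_n-f_{\mathcal H}\|^2\le\frac{2A}a\Big(\frac{x_0^2(2+x_0^2)}{(\gamma n)^2}+\frac{2Lb}n\Big).
$$
Since $L$ is bounded for $\gamma\le B^{-2}$, this proves (4) when $\gamma n\ge1$. When $\gamma n<1$, Lemma 1(iii) gives $\mathbb Ex_k^2\le x_0^2+n\gamma^2b\le x_0^2+b/n$ for all $k\le n$, and (4) follows by convexity.

Finally, if $\gamma b\le\theta$, then $A=4/a$ and $L\le2+48\theta/B^2+10^3(\theta/a)^2$. This gives the stated dependence of $C$. ∎

### B.2 Proof of Corollary 1

Insert the following inequalities into (4):
$$
\|\cdot\|_2\le B\|\cdot\|,\qquad b\le\max\Big\{\frac{\tau^2B^2}{\sigma^2},d\Big\}(\sigma^2+v),\qquad\|f_{\mathcal H}\|^2\le\Big(\max_{i\le d}\nu_i^{2r-1}\Big)\|\Sigma^{-r}f_{\mathcal H}\|_2^2,
$$
$$
\min\{1,(\gamma n)^{-2}\}\le(\gamma n)^{-2\min\{r,1\}}\le B^{-4\max\{r-1,0\}}\,\gamma^{-2r}n^{-2\min\{r,1\}}.
$$
This gives (3), even without the nonnegative terms $\gamma^{1/\alpha}n^{-1+1/\alpha}$ and $q$. ∎

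### B.3 Proof of Proposition 1

Put $\psi_k=\psi(Y_k-\hat f_{k-1}(X_k))$ and $w_k=(n-k+1)/n$. Since $\langle K_x,\phi_i\rangle_2=\nu_i\phi_i(x)$, (1) and (2) give
$$
\langle\bar f_n,\phi_i\rangle_2=\gamma\nu_i\sum_{k=1}^nw_k\psi_k\phi_i(X_k)+\gamma\sqrt{v\nu_i}\sum_{k=1}^nw_kz_{k,i}.
$$
By Minkowski's inequality, the first term has standard deviation at most $\gamma\nu_in\tau$. Since $\sum_kw_k^2\ge n/3$, the second has standard deviation at least $\gamma\sqrt{v\nu_in/3}$. If $\nu_i\le v/(12\tau^2n)$, the first bound is at most half the second. The triangle inequality for standard deviations, which needs no independence, then gives
$$\mathrm{Var}\langle\bar f_n,\phi_i\rangle_2\ge\gamma^2v\nu_in/12 .$$
Summing over these $i$ and applying Bessel's inequality proves (5).

If $\dim\mathcal H=\infty$, then $\nu_i\to0$. Take $n_i=\lfloor v/(12\tau^2\nu_i)\rfloor$, which tends to infinity, and keep only the $i$-th term of (5). That term converges to $\gamma^2v^2/(144\tau^2)$. ∎

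### B.4 Proof of Proposition 2

Here $\mathcal H=\mathbb R$, $\Sigma=I$ and $f_{\mathcal H}=\mathbb EY=0$, and the listed hypotheses are immediate. The function $R(f)=\mathbb EL_1(Y-f)$ is convex and 1-Lipschitz. Its derivative at zero is $-\mathbb E\psi(Y)$. This equals $\mathbb E\max\{Y-1,0\}>0$ in model (i) and $1/2$ in model (ii). So some $g\in\mathbb R$ has $R(g)<R(0)$.

Expanding the square in (1) and using convexity,
$$
\mathbb E(\hat f_{k+1}-g)^2\le\mathbb E(\hat f_k-g)^2-2\gamma\,\mathbb E[R(\hat f_k)-R(g)]+\gamma^2(1+v).
$$
Sum over $1\le k\le n$ and apply Jensen's inequality to get $\mathbb ER(\bar f_n)\le R(g)+O(n^{-1/2})$. Thus
$$\mathbb E|\bar f_n|\ge R(0)-\mathbb ER(\bar f_n)\ge R(0)-R(g)-O(n^{-1/2}).$$
The right side of (3) tends to zero because $f_{\mathcal H}=0$. ∎

### B.5 Proof of Theorem 2

We apply the standard convexity argument for averaged SGD [Nemirovski et al., 2009] to a comparator that absorbs the privacy noise in the directions of small eigenvalues. That such directions cost little is also the principle behind dimension-independent bounds for private SGD [Li et al., 2022, Ma et al., 2022].

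For $f\in\overline{\mathcal H}$, define the convex functional
$$\mathcal R(f)=\mathbb E\big[L_\tau(Y-f(X))-L_\tau(u)\big].$$
For $x$ as in Assumption 4, the function $t\mapsto\mathbb E[L_\tau(u-t)-L_\tau(u)\mid X=x]$ is even and vanishes at $0$. Its derivative is $\mathbb E[\psi(u)-\psi(u-t)\mid X=x]$, which lies between $p\min\{t,\tau/2\}$ and $t$ for $t\ge0$. Elements of $\overline{\mathcal H}$ vanish almost everywhere on $\{x:K(x,x)=0\}$. Hence
$$
\frac p2\,\mathbb E\min\Big\{(f(X)-f_{\mathcal H}(X))^2,\frac{\tau^2}4\Big\}\le\mathcal R(f)\le\frac12\|f-f_{\mathcal H}\|_2^2. \tag{10}
$$

Let $\lambda=1/(\gamma n)$. Let $P$ be the orthogonal projection onto the span of the $\phi_i$ with $\nu_i\ge\lambda$, and let $N$ be its rank. Define
$$
g_k=Pf_{\mathcal H}+\gamma\sum_{j=1}^k(I-P)\xi_j,\qquad y_k=\hat f_k-g_k .
$$
With $\psi_k$ as in B.3, we have $y_0=-Pf_{\mathcal H}$ and $y_{k+1}=y_k+\gamma(\psi_{k+1}K_{X_{k+1}}+P\xi_{k+1})$. In particular $y_k\in\mathcal H$. Convexity of $L_\tau$ gives
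$$\mathbb E[\psi_{k+1}\,y_k(X_{k+1})\mid\mathcal F_k]\le\mathcal R(g_k)-\mathcal R(\hat f_k),$$
and so
$$
\mathbb E\|y_{k+1}\|^2\le\mathbb E\|y_k\|^2-2\gamma\,\mathbb E[\mathcal R(\hat f_k)-\mathcal R(g_k)]+\gamma^2(\tau^2B^2+vN). \tag{11}
$$
For $k\le n$, the upper bound in (10) gives
$$2\,\mathbb E\mathcal R(g_k)\le\|(I-P)f_{\mathcal H}\|_2^2+\gamma v\sum_{\nu_i<\lambda}\nu_i/\lambda .$$
Sum (11) over $0\le k\le n$ and divide by $2\gamma n$. Using $\mathcal R\ge0$, Jensen's inequality and $n+1\le2n$, we obtain
$$
\mathbb E\mathcal R(\bar f_n)\le\lambda\|Pf_{\mathcal H}\|^2+\|(I-P)f_{\mathcal H}\|_2^2+\gamma\tau^2B^2+\gamma v\sum_i\min\{1,\nu_i/\lambda\}.
$$
The first two terms add up to $\sum_i\min\{1,\lambda/\nu_i\}\langle f_{\mathcal H},\phi_i\rangle_2^2$. Because $0\le2r\le1$, this is at most $\lambda^{2r}\|\Sigma^{-r}f_{\mathcal H}\|_2^2$. By (G6),
$$
\sum_i\min\{1,\nu_i/\lambda\}\le\int_0^\infty\min\{1,C_0\gamma n\,x^{-\alpha}\}\,dx=\frac\alpha{\alpha-1}(C_0\gamma n)^{1/\alpha}.
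$$
The lower bound in (10) completes the proof. ∎
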